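\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{principle}{Principle}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\agg}{\mathrm{agg}}

\title{Restoring SUTVA in Distribution: Producer-Side Experiments for Recommender Systems with I.I.D.\ or Poisson Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A producer-side experiment assigns producers to different rankers but must show each consumer a single list. Items from different groups then claim the same spots, and these merging conflicts violate the no-interference assumption (SUTVA). We show that SUTVA can still hold exactly in distribution. If the candidates of a session are i.i.d.\ or Poisson given its context, then any number of arbitrary rankers can be merged so that each item, given its own features, has the position distribution it would have if its group's ranker were launched to everyone. For a fixed catalog with independent features and independent assignment, the same holds up to a factor $1-O(\delta\log(e/\delta))$, where $\delta$ bounds the probability that any one producer is shown. This is tight up to the logarithm. For Poisson candidates with finitely many feature values, we give an online design that treats the rankers as black boxes and calls one ranker per session on average. We analyze it in a finite-state, finite-horizon market of $N$ producers who react arbitrarily to their own items' features and positions, as they do under budget pacing or churn. Plain group means then estimate the full-launch outcomes with error $O(N^{-1/2})$.
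\end{abstract}

\section{Introduction}

A recommender system distributes the attention of consumers among producers such as sellers, creators and advertisers. Before changing its ranker, a platform wants to know what the change will do to these producers. A \emph{producer-side experiment} splits them into groups and attaches one ranker to each group. Ideally, every producer would be treated as if its own ranker served the whole platform. This is the stable unit treatment value assumption (SUTVA).

The obstacle is that two rankers may give the same spot to items from different groups. Counterfactual interleaving designs \cite{HT,NVLC,WB} accept such conflicts and try to resolve them well. Wang and Ba \cite{WB} resolve them so that both groups are distorted in the same way, but the distortion remains. Zhu et al.\ \cite{ZCZS} found a second problem. When exposure feeds back into later rankings, as it does under budget pacing, counterfactual interleaving is biased even if conflicts are ignored.

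Both problems come from asking an item to take its counterfactual spot among the rivals that happen to be present. A producer who sees only its own items and their positions does not need this. It needs its positions to have the right \emph{distribution}. We show that this weaker requirement can be met exactly for all groups at once, without removing any candidate from any session.

\begin{itemize}
\item If candidates are i.i.d.\ or Poisson given the context of the session, an exact merge exists for arbitrary rankers, any number of groups and any traffic split (Theorem~\ref{thm:merge}).
\item For a fixed catalog with independent but non-identical features and independent assignment, the loss is controlled by the largest probability that one producer is shown (Theorem~\ref{thm:catalog}).
\item For Poisson candidates with finitely many feature values, a ledger of positions owed to each group carries out the merge online, with a discrepancy of order $\sqrt T$ after $T$ sessions (Theorem~\ref{thm:ledger}).
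\item In a finite-state, finite-horizon Poisson market with feedback loops, each group then evolves like the whole platform under its own system. Group means estimate full-launch outcomes at the rate $N^{-1/2}$ (Theorem~\ref{thm:dynamic}).
\end{itemize}

Our statements about outcomes assume that an item is affected by its own features and spot, and not otherwise by its neighbors. The model of \cite{WB} makes a stronger assumption of this kind.

Section~\ref{sec:existing} reviews earlier work and Section~\ref{sec:notation} sets up notation. Section~\ref{sec:principle} states the design principle and shows when it can be met. Section~\ref{sec:solution} gives the online design, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} concludes. The main proofs are in the appendices.

\section{Existing Methods for Producer-Side Experiments}\label{sec:existing}

\subsection{Separating the Groups}

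Under double randomization, each consumer sees items from one group only. This removes conflicts, but it thins the candidate set and so changes the market being measured \cite{WB}. Shen et al.\ \cite{SYLZ} report lower candidate scores in a live experiment of this kind. The budget-split design \cite{LMK} avoids thinning by dividing each advertiser's budget between two copies of the market. It needs a resource that can be divided, which a creator's decision to keep posting is not.

\subsection{Counterfactual Interleaving}

Ha-Thuc et al.\ \cite{HT} run every ranker on the full candidate set and let each item claim the spot given by its own group's ranker. They keep the groups small so that conflicts are rare. Nandy et al.\ \cite{NVLC} allow large groups and minimize the squared distance to the claimed spots. For two groups, Wang and Ba \cite{WB} derive tie-breaking probabilities under which both groups face the same monotone smoothing of the attention function. Their design identifies a ranker that sorts by true utility, but it does not recover the size of an effect. In Section~\ref{sec:examples} it reports exactly half of the effect.

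\subsection{Matching Exposure and Correcting the Bias}

The design of Nandy et al.\ \cite{NBCT} solves an optimization problem to bring each producer's total exposure score close to its counterfactual value, and adjusts for the mismatch afterwards. Other methods keep a biased design and correct it, using past experiments \cite{GLY} or a fitted choice model \cite{ZHHJ}. We know of no earlier result showing that the full position distributions of general rankers can be matched simultaneously.

\subsection{Tools from Other Fields}

Our position kernels are the reduced forms of auction theory, and Lemma~\ref{lem:dual} is the usual duality for them \cite{Bor,CDW}. The inequality in Lemma~\ref{lem:psd} is a known property of gross substitutes valuations \cite{RGP}. The passage from it to Poisson concavity follows the argument that Dughmi, Roughgarden and Yan \cite{DRY} gave for matroid rank sums. Lemma~\ref{lem:concave}(a) is an additive relative of the Alexandrov--Fenchel type inequalities for Lorentzian polynomials \cite{BH}. We prove these lemmas for completeness. The ledger uses the drift argument behind approachability and max-weight scheduling \cite{Bla,TE}, and related ledgers are used to amortize fairness of exposure \cite{BGW}. Our contribution is the discovery that the targets of an experiment are jointly feasible, together with Theorems~\ref{thm:catalog}--\ref{thm:dynamic}.

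\section{Notations and Concepts}\label{sec:notation}

\subsection{Rankers and Position Kernels}

A \emph{session} is a random finite list $\xi=(x_1,\dots,x_n)$ of item features from a standard Borel space $\X$. Features may include the consumer's context, predicted utilities and the producer's identity. The \emph{intensity} of the session is the measure $\mu(A)=\E\,\#\{i:x_i\in A\}$, which we assume is finite.

There are $L$ spots. A \emph{placement} gives distinct spots to some of the items and hides the rest, and we write $R(i)=0$ for a hidden item. A \emph{ranker} is any measurable randomized map from lists to placements. It need not sort by a score. Its \emph{position kernel} $\pi$ is defined by
\[
\E\sum_i g(x_i)\,\mathbf 1\{R(i)=j\}=\int g(x)\,\pi(x,j)\,\mu(dx)\qquad\text{for all bounded measurable } g .
\]
Thus $\pi(x,j)$ is the probability that an item with features $x$ gets spot $j$. We write $\pi(x)\in\R^L$ for the vector of its values at $j=1,\dots,L$.

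The groups are $k=0,\dots,K-1$, with traffic shares $p_k>0$. \emph{World $k$} is the platform after a full launch of ranker $R_k$, and $\pi_k$ is the kernel of $R_k$ in that world. The rankers $R_k$ ignore the order in which candidates are listed. In the experiment each item also carries its group label, and a \emph{merged ranker} is a ranker on these labeled items.

\subsection{Candidate Models}

\begin{itemize}
\item[(I)] \emph{I.i.d.\ candidates.} In world $k$ a session consists of $n$ independent draws from a law $\mu_k$. In the experiment, given labels $z_1,\dots,z_n$, the features are independent with $x_i\sim\mu_{z_i}$. When the labels are random, $\PP(z_i=k)=p_k$.
\item[(P)] \emph{Poisson candidates.} In world $k$ a session is a Poisson process with intensity $\mu_k$. In the experiment the groups contribute independent Poisson processes with intensities $p_k\mu_k$.
\item[(C)] \emph{Fixed catalog.} Each of $N$ producers offers one item, whose features record the producer's identity and availability. In world $k$ the features are independent with $x_i\sim\mu_{i,k}$. In the experiment the pairs $(z_i,x_i)$ are independent, with $\PP(z_i=k)=p_k$ and $x_i\sim\mu_{i,z_i}$.
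\end{itemize}

Model (P) describes many heterogeneous producers, each of whom is rarely relevant to a given consumer. In all three models the laws may depend on $k$, so a treatment may change what producers submit.

\subsection{Experiment Readouts and Counterfactual Readouts}

\begin{assumption}\label{as:local}
The expected metric of an item, given the session and the placement, is a bounded function $U(x,j)$ of its own features and spot.
\end{assumption}

This includes the product of a utility and an attention function used in \cite{WB}. The experiment readout and the counterfactual readout are
\[
\agg_k=\frac1{p_k}\sum_{i:\,z_i=k}U(x_i,R(i)),\qquad
\agg_k^*=\sum_i U(x_i,R_k(i)),
\]
where the second sum is taken in world $k$.

\section{A New Design Principle}\label{sec:principle}

\subsection{SUTVA in Distribution}

\begin{principle}\label{pr}
For every group $k$, the kernel of the merged ranker at the labeled item $(k,x)$ equals $\pi_k(x)$, for almost every $x$.
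\end{principle}

The principles in \cite{WB} condition on the whole session and ask two distortions to agree. Principle~\ref{pr} conditions on the item's own features and asks that there be no distortion.

\begin{theorem}\label{thm:merge}
Let $R_0,\dots,R_{K-1}$ be arbitrary rankers.
\begin{itemize}
\item[(a)] In model (I), for every label vector $z$ there is a merged ranker $R$ with
\[
\PP\big(R(i)=j\mid x_i\big)=\pi_{z_i}(x_i,j)\quad\text{almost surely, for all } i \text{ and } j.
\]
If every $R_k$ shows all $n$ items, so does $R$. If all labels equal $k$, one can take $R=R_k$.
\item[(b)] In model (P), there is a merged ranker that satisfies Principle~\ref{pr}.
\end{itemize}
Both parts remain true if the model holds only conditionally on a random context, observed or not, whose law does not depend on the labels or on the world.
\end{theorem}

Part (a) holds for each label vector separately. The position distribution of an item therefore does not depend on the assignment of the other items, which is what SUTVA asks for.

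\begin{corollary}\label{cor}
In model (I) or (P), under Assumption~\ref{as:local}, the merged ranker of Theorem~\ref{thm:merge} gives $\E\,\agg_k=\E\,\agg_k^*$ for every $k$ and every $U$.
\end{corollary}

The experimenter does not need to know $U$. Summing over groups also shows that a consumer metric of the form $\sum_iU(x_i,R(i))$ has mean $\sum_kp_k\,\E\,\agg_k^*$. This is its mean in an ordinary consumer-side A/B test.

\subsection{Why the Principle Can Be Met}

For a finite multiset $A$ of vectors in $\R^L$, let $F(A)$ be the largest weight of a matching between members of $A$ and spots. Matching $v$ to spot $j$ has weight $v(j)$, and the matching may be partial. We write $A+v$ for $A$ with one more member $v$, and $w(\xi)$ for the multiset of the vectors $w(x_i)$.

\begin{lemma}\label{lem:dual}
A bounded measurable $\pi:\X\to[0,\infty)^L$ is the kernel of some ranker if and only if
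\begin{equation}\label{eq:dual}
\int\langle w,\pi\rangle\,d\mu\le \E F(w(\xi))
\end{equation}
for every measurable $w:\X\to[0,\infty)^L$ with finitely many values.
\end{lemma}

Each $\pi_k$ satisfies \eqref{eq:dual} in its own world. So it suffices to show that mixing the worlds never lowers the average value of the best matching. Define
\[
B_A(u,v)=F(A+u)+F(A+v)-F(A+u+v)-F(A),
\]
which measures how strongly $u$ and $v$ compete in the presence of $A$.

\begin{lemma}\label{lem:psd}
For all $A,u,v,w$ we have $B_A(u,v)\ge\min\{B_A(u,w),B_A(v,w)\}$ and $B_A(u,v)\ge0$. On every finite set of vectors, the matrix $B_A$ is positive semidefinite.
\end{lemma}

For finitely supported probability laws $\nu_i$ on $\R^L$, let $V(\nu_1,\dots,\nu_n)$ be the mean of $F$ on independent draws, one from each law. For a finitely supported measure $\nu$, let $G(\nu)$ be the mean of $F$ on a Poisson process with intensity $\nu$.

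\begin{lemma}\label{lem:concave}
(a) $V(\nu_1,\dots,\nu_n)\ge\frac1n\sum_iV(\nu_i,\dots,\nu_i)$. \quad (b) $G$ is concave.
\end{lemma}

The lemmas are proved in Appendix~\ref{app:lemmas}, and Theorem~\ref{thm:merge} is deduced in Appendix~\ref{app:merge}.

\subsection{Heterogeneous Catalogs}

Some assumption on the candidates is necessary. If one producer is always first under $R_0$ and another is always first under $R_1$, they cannot both be satisfied. The next theorem shows that, for independent features, frequently shown producers are the only serious obstacle.

\begin{theorem}\label{thm:catalog}
In model (C), suppose that in every world each producer is shown with probability at most $\delta\in(0,1)$. Put $c=\exp(-4\delta\ln(e/\delta))$. Then there is a merged ranker $R$ with
\[
\PP\big(R(i)=j\mid x_i,\ z_i=k\big)=c\,\pi_k(x_i,j)\quad\text{for all } i,\ k \text{ and } j=1,\dots,L .
\]
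Conversely, for $\delta=1/m$ with $m\ge2$ an integer, there is an instance with $K=2$ and $L=1$ in which no merged ranker achieves even ``$\ge$'' with a constant $c>1-\delta/(4e)$.
\end{theorem}

The factor $c$ does not depend on $N$, $L$, $K$ or the rankers. For metrics with $U(x,0)=0$, the statistic $\agg_k/c$ is exactly unbiased. The proof is in Appendix~\ref{app:catalog}.

\section{Solution: The Ledger Design}\label{sec:solution}

\subsection{The Design}

Theorem~\ref{thm:merge} is an existence statement. For Poisson candidates we now give a design that needs no knowledge of the intensities. Let $\X$ be finite and let the $K$ groups have equal shares. Any rational split can be obtained by giving several groups the same ranker.

The design keeps a \emph{ledger} $D(k,x,j)$, initially zero. It records how many more times spot $j$ is owed to items of group $k$ with features $x$. Sessions are processed in batches of $K$, and each consumer segment has its own batches and its own ledger.

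\medskip\noindent
\textbf{Step 1 (serve).} In each session of the batch, show a placement that maximizes $\sum_{i\text{ shown}}D(z_i,x_i,R(i))$. Break ties using only labels, features and fresh randomness.

\medskip\noindent
\textbf{Step 2 (pool).} After the batch, for each $k$, pool the group-$k$ items of its $K$ sessions into one list and apply $R_k$ to it. This placement is not shown to anyone.

\medskip\noindent
\textbf{Step 3 (settle).} Add one to $D(k,x,j)$ for each item $(k,x)$ placed at spot $j$ in Step 2. Subtract one for each such item placed at spot $j$ in Step 1.

\medskip
Each group supplies a $1/K$ share of a session, so its pooled list is a full-size session from its own world. Ranker $R_k$ never sees an item that has been affected by another group's treatment. The design makes $K$ ranker calls per $K$ sessions and solves one bipartite matching per session.

\begin{theorem}\label{thm:ledger}
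Suppose that, given the past, the sessions of each batch are independent and follow model (P) with $p_k=1/K$. The intensities and rankers may change between batches and may depend on the past. Then after $T$ sessions, with $T$ a multiple of $K$,
\[
\E\sum_{k,x,j}D(k,x,j)^2\le (K+1)LT .
\]
\end{theorem}

The bound does not depend on $|\X|$, so the ledger may keep a separate account for every producer. The proof is in Appendix~\ref{app:ledger}.

\subsection{Markets with Feedback Loops}

We now let producers react to their exposure. There are $N$ producers, with $N$ a multiple of $K$, and $H$ periods. Each producer has a state in a finite set $\Theta$, which the platform need not observe. The initial states are arbitrary. The finite set $\X$ is partitioned into consumer segments, and each period has $N$ sessions from each segment.

\emph{System $k$} consists of a ranker $R_k$, submission rates $\lambda_k(\theta,x)\in[0,\Lambda]$ and a transition rule $\Gamma_k$. A producer who is on system $k$ and in state $\theta$ behaves as follows.
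\begin{itemize}
\item In each session, and for each $x$ in that session's segment, it submits an independent Poisson number of items with features $x$, with mean $\lambda_k(\theta,x)/N$.
\item Its \emph{record} $r(x,j)$ counts its items with features $x$ that received spot $j\in\{0,\dots,L\}$ during the period.
\item At the end of the period it moves to a state drawn from $\Gamma_k(\cdot\mid\theta,r)$, independently of the other producers.
\end{itemize}
Its outcome is a function $y:\Theta\to[0,1]$ of its final state. The state can include time and accumulated metrics.

Let $\tau_k$ be the expected average outcome when all $N$ producers are on system $k$ and $R_k$ serves every session. In the experiment, split the producers uniformly at random into $K$ equal groups, put group $k$ on system $k$, and run the ledger design with the ledgers reset at the start of each period. Let $\hat\tau_k$ be the average outcome in group $k$.

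\begin{theorem}\label{thm:dynamic}
In this market, for all rankers, rates and transition rules,
\[
\E(\hat\tau_k-\tau_k)^2\le C/N\qquad\text{for every } k,
\]
where $C$ depends only on $K$, $L$, $H$, $|\Theta|$, $|\X|$ and $\Lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:dynamic}. No smoothness or monotonicity of the producers' responses is assumed. The groups may drift far apart, and may come to submit very different numbers of items. The order $1/N$ is the usual one for estimating the mean of $N$ independent binary outcomes, so it cannot be improved even without interference.

\section{Examples}\label{sec:examples}

\subsection{Rankers That Sort by a Score}

In model (I), let $L=n$ and let $R_k$ sort by a score $s_k(x)$ that has a continuous distribution under $\mu_k$. Give an item of group $k$ its quantile $q$ in that distribution, and sort all items by $q$. The quantiles are i.i.d.\ uniform whatever the labels. An item with quantile $q$ therefore has position $1+\mathrm{Bin}(n-1,1-q)$, as it does in its own world. This elementary case uses the fact that all such rankers become the same ranker after a change of variable. Theorem~\ref{thm:merge} also covers rankers with no such form, such as diversity re-rankers.

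\subsection{The Non-Conflict Rule Must Be Given Up}

Take $n=L=K=2$ with independent fair labels. Features $x=(a,b)$ are uniform on $[0,1]^2$. Ranker $R_0$ sorts by $a$ and $R_1$ sorts by $b$, so $\pi_0(x,1)=a$ and $\pi_1(x,1)=b$.

When the two rankers disagree, the design of \cite{WB} gives an item the spot chosen by its own ranker with probability $3/4$. The chance of being first is thus $\frac34a+\frac14b$ in control and $\frac14a+\frac34b$ in treatment. For every metric $U$, the expected difference of readouts is half of the true effect.

The non-conflict rule (Rule 2 of \cite{WB}) requires the claimed spots to be used whenever they do not conflict. No design that follows it can satisfy Principle~\ref{pr} here.

\begin{proposition}
In this example, every merged ranker that satisfies Principle~\ref{pr} reverses, with probability $1/24$, an order on which both rankers agree.
\end{proposition}

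\begin{proof}
Let $q_i$ be $a_i$ for a control item and $b_i$ for a treated item. Principle~\ref{pr} says that item $i$ is first with probability $q_i$. The first item therefore has mean $q$-value $2\,\E q_1^2=2/3=\E\max(q_1,q_2)$, so it almost surely has the larger $q$. A reversal needs different labels, which has probability $1/2$. If item 1 is the control item, a reversal occurs exactly when $a_2<a_1<b_2<b_1$ or $b_1<b_2<a_1<a_2$. Each of these orders has probability $1/24$.
\end{proof}

\subsection{Budget Pacing}

Let the state be an advertiser's remaining budget, and let the features include a bid that is shaded according to that budget. The rule $\Gamma_k$ deducts a random cost that depends on the record. Two systems with different pacing speeds give a discrete counterpart of the setting in \cite{ZCZS}. There, counterfactual interleaving is biased because each ranker compares its own advertisers with rivals who were paced by the other system. In Step 2 they are compared only with rivals paced by the same system, and Theorem~\ref{thm:dynamic} applies.

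\section{Conclusions}\label{sec:conclusions}

Merging conflicts prevent an experiment from giving every item its counterfactual spot in every session. With i.i.d.\ or Poisson candidates, they do not prevent it from giving every item its counterfactual position distribution. In the finite-state Poisson market, this remains true up to sampling error when exposure feeds back into later rankings.

The results have limits. They do not cover outcomes that depend on neighboring items, or feedback through consumers. A merged list need not obey list-level rules that each ranker obeys separately. In particular, the ledger design matches position counts and need not reproduce the production lists in an A/A test. Our online design covers only Poisson candidates with finitely many features and observed segments, and the constant in Theorem~\ref{thm:dynamic} may grow exponentially with the horizon. We do not know whether the logarithm in Theorem~\ref{thm:catalog} is needed.

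\appendix

\section{Proofs of Lemmas \ref{lem:dual}--\ref{lem:concave}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For a ranker with kernel $\pi$, the left side of \eqref{eq:dual} is the expected weight of its placement. This proves necessity.

For sufficiency, describe a ranker by the $n\times L$ matrix $M(\xi)$ of its placement probabilities. By the Birkhoff--von Neumann theorem, the possible matrices are the nonnegative ones with row and column sums at most one. A measurable decomposition into placements is obtained by triangulating this polytope. In the Hilbert space with squared norm $\E\sum_{i,j}M_{ij}(\xi)^2$, the rankers form a closed convex set of norm at most $\sqrt L$, which is weakly compact. By Cauchy--Schwarz,
\[
\Big|\E\sum_i\langle w(x_i),M_i(\xi)\rangle\Big|\le\|w\|_{L^2(\mu)}\,\|M\| .
\]
So the map from $M$ to its kernel is linear and bounded into $L^2(\mu;\R^L)$, and the set of kernels is closed, bounded and convex.

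If $\pi$ is not in this set, some $w\in L^2(\mu;\R^L)$ strictly separates it from the set. By boundedness and density we may take $w$ to have finitely many values. The maximum of $\int\langle w,\pi'\rangle d\mu$ over kernels $\pi'$ is $\E F(w(\xi))$, so \eqref{eq:dual} fails for this $w$. Replacing $w$ by its positive part leaves $F$ unchanged and does not decrease the left side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psd}]
Treat $u,v,w$ as three distinct new vertices, even if the vectors coincide. Let $M$ be an optimal matching for $A+u+v$ and $M'$ one for $A+w$. Their symmetric difference consists of alternating paths and cycles. The components of $u$ and of $v$ are paths that start at these vertices, and may be trivial. The path from $u$ leaves items along $M$ and enters items along $M'$. Since $v$ has no $M'$-edge, this path does not reach $v$.

The two components are therefore different, and one of them avoids $w$. Suppose it is the component of $u$. Exchanging $M$ and $M'$ on it gives a matching for $A+v$ and a matching for $A+u+w$, with the same total weight. Hence
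\[
F(A+u+v)+F(A+w)\le F(A+v)+F(A+u+w),
\]
which says $B_A(u,v)\ge B_A(u,w)$. In the other case $B_A(u,v)\ge B_A(v,w)$. Taking $w=0$ gives $B_A\ge0$.

For each $t\ge0$, the relation $B_A(u,v)>t$ is symmetric and transitive. Its indicator matrix is thus block diagonal, with blocks that are all ones or all zeros, and so is positive semidefinite. Integrating over $t$ gives $B_A$.
\end{proof}

Write $\Delta_v(A)=F(A+v)-F(A)\ge0$. Since $B_A(u,v)=\Delta_v(A)-\Delta_v(A+u)\ge0$, the gain $\Delta_v(A)$ does not increase as $A$ grows. That is, $F$ is submodular.

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
(a) Assume $n\ge2$. Fix all arguments of $V$ except two, and let $A$ be the multiset drawn from the fixed ones. For probability laws $\nu,\nu'$, the measure $\sigma=\nu-\nu'$ has total mass zero. Hence
\[
V(\nu,\nu,\dots)+V(\nu',\nu',\dots)-2V(\nu,\nu',\dots)=-\E\iint B_A\,d\sigma\,d\sigma\le0 .
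\]
Start from $(\nu_1,\dots,\nu_n)$. Repeatedly choose a uniformly random pair of arguments and overwrite one with the other, in a direction chosen by a fair coin. By the inequality above, $V$ is a bounded supermartingale. Almost surely all arguments eventually descend from one initial argument, and by symmetry each one has probability $1/n$. This proves (a).

(b) Fix a finite support $v_1,\dots,v_m$ with masses $t_1,\dots,t_m$, and let $\Pi$ be the Poisson process. For bounded $g$, differentiating the Poisson probabilities gives $\partial_{t_a}\E g(\Pi)=\E[g(\Pi+v_a)-g(\Pi)]$. Therefore $\partial_{t_a}\partial_{t_b}G=-\E B_\Pi(v_a,v_b)$, and this Hessian is negative semidefinite.
\end{proof}

\section{Proof of Theorem \ref{thm:merge} and Corollary \ref{cor}}\label{app:merge}

(a) Tag each item with its index $i$, and apply Lemma~\ref{lem:dual} to the target $\pi((i,x))=\pi_{z_i}(x)$. A test function is a tuple $(w_1,\dots,w_n)$. Let $\nu_i$ be the law of $w_i(x)$ for $x\sim\mu_{z_i}$. Apply the necessity part of the lemma in world $z_i$, with the test function $w_i$ on all $n$ items. This gives
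\[
n\int\langle w_i,\pi_{z_i}\rangle\,d\mu_{z_i}\le V(\nu_i,\dots,\nu_i).
\]
By Lemma~\ref{lem:concave}(a), $\sum_i\int\langle w_i,\pi_{z_i}\rangle d\mu_{z_i}\le V(\nu_1,\dots,\nu_n)$, which is \eqref{eq:dual}. If no $R_k$ hides an item, then the target kernel sums to one over the spots, so $R$ almost surely hides none. The claim for equal labels is immediate.

(b) For a test function $w(k,x)$, let $\nu_k$ be the image of $\mu_k$ under $w(k,\cdot)$. By Lemma~\ref{lem:concave}(b),
\[
\sum_kp_k\int\langle w(k,\cdot),\pi_k\rangle\,d\mu_k\le\sum_kp_kG(\nu_k)\le G\Big(\sum_kp_k\nu_k\Big).
\]
The right side is $\E F(w(\xi))$ for the experimental session, so \eqref{eq:dual} holds.

With a random context, the left side of \eqref{eq:dual} is still a weighted sum of expected placement weights in the separate worlds. The bounds above hold conditionally on the context. Integrating them gives \eqref{eq:dual} for the unconditional session.

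For the corollary, the intensity of group-$k$ items in the experiment is $p_k$ times the intensity in world $k$. The kernels agree at $j=1,\dots,L$, and hence also at $j=0$. Integrating $U$ gives the claim. \qed

\section{Proof of Theorem \ref{thm:catalog}}\label{app:catalog}

We first show that replacing a catalog by a Poisson process loses little when no producer is shown often.

\begin{lemma}\label{lem:poisson}
Let $v_1,\dots,v_N$ be independent, with finitely supported laws $\nu_i$ on $[0,\infty)^L$. Let $R$ be a random placement, which may depend on them, that shows each $i$ with probability at most $\delta$. Then
\[
\E\sum_{i\text{ shown}}v_i(R(i))\le e^{\eta}\,G\Big(\sum_i\nu_i\Big),\qquad \eta=4\delta\ln(e/\delta).
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$ and prices $a\in[0,\infty)^N$, form a random multiset $W$ as follows. Independently, each producer $i$ contributes a \emph{main item} with probability $t$, and a Poisson$(1-t)$ number of \emph{extra items}. Each of these items has an independent vector drawn from $\nu_i$, with $a_i$ subtracted from every coordinate. Put
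\[
\Psi(t,a)=\delta\sum_ia_i+\E F(W),\qquad \psi(t)=\min_a\Psi(t,a).
\]
The minimum is attained, since prices above the largest possible weight are useless. For every $a$, the expected weight of $R$ is at most $\Psi(1,a)$, so it is at most $\psi(1)$. Also $\psi(0)\le\Psi(0,0)=G(\sum_i\nu_i)$.

The derivative $\partial_t\Psi$ is bounded uniformly in $a$, so $\psi$ is Lipschitz. At an interior point where $\psi$ is differentiable, $\psi'(t)=\partial_t\Psi(t,a)$ for any minimizer $a$. Fix such $t$ and $a$. It suffices to prove $\partial_t\Psi\le\eta\,\E F(W)$, because then $\psi'\le\eta\psi$ almost everywhere.

\emph{The derivative.} Let $W^i$ be $W$ without the main item of $i$. In the $i$th term below, $v$ and $v'$ are fresh independent price-adjusted vectors of producer $i$. Differentiating the Bernoulli and Poisson probabilities gives
\begin{equation}\label{eq:deriv}
\partial_t\Psi=\sum_i\big(\E\Delta_v(W^i)-\E\Delta_v(W)\big)=\sum_it\,\E B_{W^i}(v,v').
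\end{equation}

\emph{Optimality of the prices.} Raising $a_i$ by $\varepsilon$ never increases $F(W)$. When the main item of $i$ is present with vector $v'$, it lowers $F(W)$ by at least $\min\{\varepsilon,\Delta_{v'}(W^i)\}$. Since $a$ is a minimizer, $t\,\E\min\{\varepsilon,\Delta_{v'}(W^i)\}\le\delta\varepsilon$. Letting $\varepsilon\to0$ gives $t\,\PP(\Delta_{v'}(W^i)>0)\le\delta$. Now $B_A(v,v')\le\min\{\Delta_v(A),\Delta_{v'}(A)\}$, so
\begin{equation}\label{eq:min}
t\,\E B_{W^i}(v,v')\le\E\int_0^\infty\min\big\{\PP(\Delta_v(W^i)>s\mid v),\ \delta\big\}\,ds .
\end{equation}

\emph{Thinning.} Let $r=\lceil\ln(1/\delta)\rceil$, and color each item independently and uniformly with one of $r$ colors. Let $Z$ and $Z^i$ be the parts of $W$ and $W^i$ that have the first color. If $\Delta_v(W^i)>s$, then by submodularity the same inequality holds for each of the $r$ color classes. These $r$ events are decreasing in disjoint sets of counts, where items are counted by producer, kind (main or extra), vector and color.

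The counts form independent multinomial and Poisson families, so they are negatively associated. For such variables, decreasing events on disjoint sets of coordinates have joint probability at most the product of their probabilities \cite{JP}. Hence
\[
\PP(\Delta_v(W^i)>s\mid v)\le\PP(\Delta_v(Z^i)>s\mid v)^r .
\]
Using $\min\{P,\delta\}\le P^{1/r}\delta^{1-1/r}$ and $\delta^{-1/r}\le e$ in \eqref{eq:deriv} and \eqref{eq:min}, we obtain
\begin{equation}\label{eq:thin}
\partial_t\Psi\le e\delta\sum_i\E\Delta_v(Z^i).
\end{equation}

\emph{Summing the gains.} Submodularity gives $\sum_{u\in Z}\Delta_u(Z-u)\le F(Z)\le F(W)$. In expectation, the main item of $i$ contributes $\frac tr\E\Delta_v(Z^i)$ to this sum. By Mecke's formula \cite{LP}, its extra items contribute
\[
\frac{1-t}r\,\E\Delta_v(Z)\ge\frac{1-t}r\Big(1-\frac tr\Big)\E\Delta_v(Z^i).
\]
The two coefficients add up to $\frac1r\big(1-\frac{t(1-t)}r\big)\ge\frac3{4r}$. Thus $\sum_i\E\Delta_v(Z^i)\le\frac{4r}3\E F(W)$. With \eqref{eq:thin}, this gives $\partial_t\Psi\le\frac{4e}3\delta r\,\E F(W)\le\eta\,\E F(W)$.
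\end{proof}

To prove the theorem, fix a test function $w(k,x)$. Let $\nu_{i,k}$ be the law of $w(k,x)$ for $x\sim\mu_{i,k}$, and put $\mu_k=\sum_i\mu_{i,k}$. By Lemmas~\ref{lem:poisson} and~\ref{lem:concave}(b),
\[
c\sum_kp_k\int\langle w(k,\cdot),\pi_k\rangle\,d\mu_k\le\sum_kp_k\,G\Big(\sum_i\nu_{i,k}\Big)\le G\Big(\sum_i\sum_kp_k\nu_{i,k}\Big).
\]
The last expression is the mean of $F$ when each producer contributes a Poisson$(1)$ number of independent copies of its experimental item. By submodularity, the joint gain from these copies is at most the sum of their separate gains. That sum has the same mean as the gain from exactly one copy. Replacing the copies by a single item, one producer at a time, bounds the expression by $\E F(w(\xi))$. Lemma~\ref{lem:dual} now gives the merged ranker.

For the converse, take $2m$ producers, each available independently with probability $\delta=1/m$, and fair labels. Ranker $R_0$ shows a uniformly random available producer from the first half, if there is one. Ranker $R_1$ does the same with the second half. Call a producer \emph{eligible} if it is available and belongs to the half favored by its own ranker. A merged kernel of at least $c\pi_k$ shows an eligible producer with probability at least $c\,(1-(1-\delta)^m)$. An eligible producer exists with probability $1-(1-\delta/2)^{2m}$, and
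\[
(1-\delta/2)^{2m}\ge(1-\delta)^m+m\,\frac{\delta^2}4(1-\delta)^{m-1}\ge(1-\delta)^m+\frac\delta{4e}.
\]
Hence $c\le1-\delta/(4e)$. \qed

\section{Proof of Theorem \ref{thm:ledger}}\label{app:ledger}

Condition on the past at the start of a batch. Let $Q$ and $S$ be the arrays of counts added and subtracted in Step 3. Let $\nu_k$ be the image of $\mu_k$ under $x\mapsto D(k,x,\cdot)\in\R^L$.

The pooled list of group $k$ is Poisson with intensity $\mu_k$. Its placement has weight at most that of the best matching, so $\E\langle D,Q\rangle\le\sum_kG(\nu_k)$. Step 1 chooses the best matching in each of the $K$ sessions, so $\E\langle D,S\rangle=K\,G(\frac1K\sum_k\nu_k)$. Lemma~\ref{lem:concave}(b) gives
\[
\E\langle D,Q-S\rangle\le0 .
\]

Each pooled placement uses each spot at most once, so $\|Q\|^2\le KL$. Each spot is served at most $K$ times, so $\|S\|^2\le K^2L$. Both arrays are nonnegative, so $\|Q-S\|^2\le K(K+1)L$. Therefore
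\[
\E\|D+Q-S\|^2\le\|D\|^2+K(K+1)L .
\]
Summing over the $T/K$ batches completes the proof. \qed

\section{Proof of Theorem \ref{thm:dynamic}}\label{app:dynamic}

Fix $k$. All constants depend only on the parameters listed in the theorem, and $\|\cdot\|_2$ denotes the root mean square.

\emph{A deterministic limit.} For a distribution $m$ on $\Theta$, put $\mu_m(x)=\sum_\theta m(\theta)\lambda_k(\theta,x)$. Add an item $x$ to a Poisson session of its segment with intensity $\mu_m$, and let $\pi_m(x,j)$ be the probability that $R_k$ gives it spot $j\in\{0,\dots,L\}$. By Mecke's formula \cite{LP}, $\pi_m$ is a version of the position kernel. Define
\[
\Phi(m)=\sum_\theta m(\theta)\,\E\,\Gamma_k(\cdot\mid\theta,r_\theta),
\]
where the entries $r_\theta(x,j)$ are independent Poisson variables with means $\lambda_k(\theta,x)\pi_m(x,j)$.

Two Poisson processes can be coupled to agree except with probability at most the $\ell_1$ distance between their intensities. Applying this to the sessions shows that $\pi_m$ is Lipschitz in $m$. Applying it to the records shows that $\Phi$ is Lipschitz. The constants do not depend on $R_k$ or $\Gamma_k$.

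We treat two populations at once: group $k$ in the experiment, of size $n=N/K$, and all producers under the full launch, with $n=N$. Condition on the past at the start of a period. Let $m$ and $m'$ be the empirical state distributions of the population before and after the period. We show that $m'$ is within $O(N^{-1/2})$ of $\Phi(m)$.

\emph{Position counts.} Let $S(x,j)$ count the population's items with features $x$ that receive spot $j$ during the period. Put $\varepsilon(x,j)=S(x,j)-n\,\mu_m(x)\pi_m(x,j)$. We claim that
\begin{equation}\label{eq:counts}
\|\varepsilon(x,j)\|_2=O(\sqrt N).
\end{equation}
First let $j\ge1$. Under the full launch, $S(x,j)$ is a sum of $n$ independent indicators with mean $\mu_m(x)\pi_m(x,j)$. In the experiment, group $k$ has intensity $\mu_m/K$ in each session, so the counts from Step 2 add up to such a sum over the $n$ batches of the segment. That sum differs from $S(x,j)$ by a ledger entry, which is $O(\sqrt N)$ by Theorem~\ref{thm:ledger}. In both cases the total number of items with features $x$ is Poisson with mean $n\mu_m(x)$. Subtracting gives \eqref{eq:counts} for $j=0$.

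\emph{Individual records.} Condition further on all labeled feature lists and all placements of the period. The placements depend on items only through labels and features. By the coloring property of Poisson processes \cite{LP}, the owners of the items are therefore still independent. An item with features $x$ belongs to producer $i$ with probability
\[
q_i=\frac{\lambda_k(\theta_i,x)}{n\,\mu_m(x)} .
\]
Features with $\mu_m(x)=0$ do not occur and can be ignored. The record of producer $i$ thus has independent entries $\mathrm{Bin}(S(x,j),q_i)$.

Le Cam's inequality \cite{LeC} bounds the total variation distance between $\mathrm{Bin}(S,q)$ and $\mathrm{Poisson}(Sq)$ by $Sq^2$. So the distance between an entry and the corresponding entry of $r_{\theta_i}$ is at most $S(x,j)q_i^2+q_i|\varepsilon(x,j)|$. We have $\sum_iq_i=1$ and $q_i\le\min\{1,\Lambda/(n\mu_m(x))\}$, which give $S(x,j)\sum_iq_i^2\le\Lambda+|\varepsilon(x,j)|$. Averaging over producers, each coordinate of the conditional mean of $m'$ differs from that of $\Phi(m)$ by at most
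\[
\frac1n\sum_{x,j}\big(\Lambda+2|\varepsilon(x,j)|\big).
\]
By \eqref{eq:counts}, this has root mean square $O(N^{-1/2})$.

\emph{Fluctuations.} Under the same conditioning, $m'$ is a function of independent variables: the owners of the items, and one random seed for each producer's transition. Changing one of them changes the next state of at most two producers. By the Efron--Stein inequality \cite{ES}, each coordinate of $m'$ has conditional variance at most $2\big(n+\sum_{x,j}S(x,j)\big)/n^2$. The mean of this bound is $O(1/N)$. Together with the previous step, this shows that $m'-\Phi(m)$ has root mean square $O(N^{-1/2})$, uniformly in the past.

\emph{Iteration.} Let $m^\circ$ be the initial state distribution of all $N$ producers. The full launch starts at $m^\circ$. Group $k$ is a uniformly random sample, so it starts within $O(N^{-1/2})$ of $m^\circ$. Since $\Phi$ is Lipschitz, induction over the $H$ periods shows that both populations end within $O(N^{-1/2})$ of $\Phi^H(m^\circ)$ in root mean square. Hence $\hat\tau_k$ and $\tau_k$ are both within $O(N^{-1/2})$ of $\langle y,\Phi^H(m^\circ)\rangle$. \qed

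\end{document}
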